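# A SHORT PROOF OF THE SECOND-MOMENT BOUND FOR MODERATE DEVIATIONS-BASED IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupuis and Johnson proved that, for stochastic recursive equations under a moderate deviations scaling, the second moment of an importance sampling estimator built from a subsolution $U$ decays at a rate of at least $U(0,0)+V(0,0)$, where $V$ is the value function. We give a short, self-contained proof under their assumptions: a bounded $C^1$ drift with bounded derivative, a weakly continuous centered noise kernel with a uniform exponential moment, a $C^1$ subsolution whose components have bounded spatial gradients, and a lower-semicontinuous terminal cost that is bounded below. The standard and corrected schemes are covered, in both deterministic and randomized form. The proof rests on a Taylor expansion of one step of the recursion and uses no relative entropy, weak convergence analysis, or moderate deviations principle.

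*Keywords:* Moderate deviations; importance sampling; subsolution; Lyapunov inequality

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F10

## 1. Introduction

The number of samples that an unbiased Monte Carlo estimator requires is governed by its second moment. When rare events dominate the quantity of interest, a change of measure can make this moment exponentially smaller or exponentially larger. A bound on its decay rate is therefore the basic guarantee for an importance sampling scheme.

This paper concerns such a bound for the $\mathbb R^d$-valued recursion

$$X^n_{i+1}=X^n_i+\frac1n b(X^n_i)+\frac1n u_i(X^n_i),\qquad X^n_0=x_0,\tag{1.1}$$

driven by independent and identically distributed centered random vector fields $u_i(\cdot)$. Let $Y^n$ be the deviation of $X^n$ from its noiseless version, multiplied by $a(n)\sqrt n$, where $a(n)\to0$ and $a(n)\sqrt n\to\infty$. Dupuis and Johnson [5] used a subsolution $U$ of a Hamilton–Jacobi–Bellman (HJB) equation to construct unbiased estimators $r^n$ of $\mathbb E\exp\{-G(Y^n(T))/a(n)^2\}$. Under the assumptions recalled in Sections 2 and 3, their main result [5, Theorem 3.1] is

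$$\liminf_{n\to\infty}-a(n)^2\log\mathbb E[(r^n)^2]\ge U(0,0)+V(0,0),\tag{1.2}$$

where $V$ is the value function of the limiting control problem. Our purpose is to give an elementary proof of this theorem.

The subsolution method is due to Dupuis and Wang [6], [7]. The proof of (1.2) in [5] follows the weak convergence approach of [3]. It introduces an auxiliary change of measure as in [8], applies a relative entropy representation, and transfers the resulting entropy bound back to the original measure. It then invokes both a tightness theorem and the moderate deviations principle from [4]. Later work treats slow-fast diffusions [13], again through a representation and tightness, and reaction-diffusion equations [11]. A general efficiency criterion appears in [12], but it assumes a joint large deviation principle for the observable and the likelihood ratio. We know of no earlier proof of (1.2) for (1.1) by a method different from that of [5].

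Our argument has three parts.

1. A second-order expansion of one step, using the fact that the sampling density integrates to one, identifies the operator that governs the second moment.
2. For this operator $U+W$ is a subsolution whenever $W$ is a subsolution of the HJB equation. Multiplying the one-step bounds gives the rate $U(0,0)+W(0,0)$.
3. On any ball, $G$ dominates the minimum of the terminal values of finitely many affine solutions $W$, whose common initial value may be any number below $V(0,0)$.

Trajectories that leave the ball are handled by the same expansion. The noise may have only small exponential moments, which is a main source of difficulty in [5]. This is harmless here because every exponent we expand is at most a vanishing multiple of $1+\|u_i\|$.

The ingredients have clear precedents. One-step Lyapunov inequalities for second moments, and their relation to subsolutions, are the subject of Blanchet, Glynn and Leder [1]. For diffusions, Dupuis, Spiliopoulos and Zhou [9, Section 3] use one function to design a scheme and another to analyze it. Up to normalization, our operator (5.6) is the first-order part of the one in their bound (3.2). Exponential martingales of smooth test functions are basic to [10], minima of affine solutions are used to design schemes in [5] and [7], and our finite covering is the one familiar from the upper bound in Cramér's theorem [2]. The contribution here is to combine these ideas into a direct proof of (1.2) with no additional regularity or nondegeneracy.

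Section 2 gives the assumptions and notation. Section 3 describes the schemes and states the theorem. The affine solutions are constructed in Section 4, and the proof is completed in Section 5.

## 2. Preliminaries

Let $\mu(\cdot\mid x)$ be the law of $u_i(x)$, which has mean zero, and put

$$H_c(x,\alpha)\doteq\log\int_{\mathbb R^d}e^{\langle\alpha,u\rangle}\mu(du\mid x),\qquad A(x)\doteq\int_{\mathbb R^d}uu^\top\mu(du\mid x).$$

The assumptions on the model are those of [5].

**Condition 2.1.**

- *For some $\lambda>0$ and $K_{\rm mgf}<\infty$, we have $H_c(x,\alpha)\le K_{\rm mgf}$ whenever $x\in\mathbb R^d$ and $\|\alpha\|\le\lambda$.*
- *The map $x\mapsto\mu(\cdot\mid x)$ is weakly continuous.*
- *The drift $b$ is $C^1$, and $\|b\|,\|Db\|\le K_b$ for some $K_b<\infty$.*

Let $\mathcal D$ consist of the $2d$ signed coordinate vectors. Since $\|u\|\le\sqrt d\max_{\eta\in\mathcal D}\langle\eta,u\rangle$,

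$$\sup_x\int_{\mathbb R^d}e^{\lambda\|u\|/\sqrt d}\,\mu(du\mid x)\le 2d\,e^{K_{\rm mgf}}.\tag{2.1}$$

Thus every moment of $\mu(\cdot\mid x)$ is bounded in $x$, and $A$ is continuous by uniform integrability. It may be singular.

Fix $T>0$ and a positive sequence $a(n)$ with $a(n)\to0$ and $a(n)\sqrt n\to\infty$. We abbreviate

$$\varepsilon\doteq a(n)^2,\qquad h\doteq\frac1{a(n)\sqrt n},\qquad m\doteq\lfloor nT\rfloor,\qquad t_i\doteq\frac in.$$

Then $\varepsilon\to0$, $h\to0$, and $\varepsilon h^2=1/n$.

Let $X^{n,0}_i$ solve (1.1) without the noise. This is Euler's scheme for $\dot X^0=b(X^0)$, $X^0(0)=x_0$, so $\max_{i\le m}\|X_i^{n,0}-X^0(t_i)\|\to0$. Define $Y^n_i$ by $X^n_i=X^{n,0}_i+hY^n_i$, and let $Y^n(t)$ be piecewise linear with $Y^n(t_i)=Y_i^n$. Then $Y_0^n=0$ and

$$Y^n_{i+1}-Y^n_i=\varepsilon h\,u_i(X_i^n)+\varepsilon h^2\beta^n_i,\qquad \beta^n_i\doteq\int_0^1Db(X^{n,0}_i+shY^n_i)\,Y^n_i\,ds.\tag{2.2}$$

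In particular, $\|\beta_i^n\|\le K_b\|Y_i^n\|$.

Write $B(t)\doteq Db(X^0(t))$, and let $\sigma(t)$ be the symmetric nonnegative square root of $A(X^0(t))$. For $G:\mathbb R^d\to(-\infty,\infty]$ lower semicontinuous and bounded below, the value function at the origin is

$$V(0,0)\doteq\inf_{\nu\in L^2([0,T]:\mathbb R^d)}\left\{\frac12\int_0^T\|\nu(t)\|^2dt+G(\phi(T)):\ \dot\phi=B\phi+\sigma\nu,\ \phi(0)=0\right\}.\tag{2.3}$$

It may be infinite. The associated HJB operator is

$$\mathcal HW(t,y)\doteq W_t(t,y)+\langle D_yW(t,y),B(t)y\rangle-\tfrac12\|\sigma(t)D_yW(t,y)\|^2.$$

As in [5], a function is called $C^1$ on $[0,T]\times\mathbb R^d$ if it is continuously differentiable on an open neighborhood of that set. A *subsolution* is a $C^1$ function $W$ with $\mathcal HW\ge0$ on $[0,T]\times\mathbb R^d$. Terminal conditions will be imposed separately.

## 3. Subsolutions and importance sampling

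A scheme is specified by a subsolution, finitely many components, and their weights.

**Definition 3.1.** A triple $(U,\rho,\{W^k\}_{k=1}^K)$ is *admissible* if

- $U$ is a subsolution and $U(T,\cdot)\le G$;
- each $W^k$ is $C^1$ and $D_yW^k$ is bounded;
- $\rho(t,y)=(\rho_k(t,y))_{k=1}^K$ is a probability vector, Borel in $(t,y)$, and
$$D_yU=\sum_{k=1}^K\rho_k\,D_yW^k.\tag{3.1}$$

Every triple allowed in [5, Theorem 3.1] is admissible. There it is also required that $\rho$ be continuous, that each $W^k$ be a subsolution, and that $U_t=\sum_k\rho_kW^k_t$. We will not need these properties.

Given Borel tilt parameters $\alpha_i^{n,k}(y)\in\mathbb R^d$, define

$$g_i^n(y,u)\doteq\sum_{k=1}^K\rho_k(t_i,y)\exp\left\{\langle\alpha_i^{n,k}(y),u\rangle-H_c\big(X^{n,0}_i+hy,\alpha_i^{n,k}(y)\big)\right\}.$$

This is a strictly positive probability density with respect to $\mu(\cdot\mid X_i^{n,0}+hy)$. The simulated processes $\bar X^n$ and $\bar Y^n$ are defined like $X^n$ and $Y^n$, except that the noise $\bar u^n_i$ at step $i$ has conditional law $g_i^n(\bar Y_i^n,u)\,\mu(du\mid\bar X_i^n)$ given the past. The estimator is

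$$r^n\doteq e^{-G(\bar Y^n(T))/\varepsilon}\prod_{i=0}^m g_i^n(\bar Y_i^n,\bar u_i^n)^{-1}.\tag{3.2}$$

The product is the likelihood ratio of the original law to the simulated one, so $\mathbb Er^n=\mathbb Ee^{-G(Y^n(T))/\varepsilon}$.

This is the *randomized* implementation. The *deterministic* implementation is the special case given by the admissible triple $(U,1,U)$. Two choices of tilts are considered in [5].

### 3.1. Standard importance sampling

The standard scheme [5, Construction 3.1] takes $\alpha_i^{n,k}(y)=-hD_yW^k(t_i,y)$.

### 3.2. Corrected importance sampling

The corrected scheme [5, Definition 3.1 and Construction 3.2] adjusts the tilts so that the simulated mean velocity better matches that of the limiting linear model. It does so by a minimization subject to the constraint

$$\|\alpha_i^{n,k}(y)+hD_yW^k(t_i,y)\|\le K_Th^2,\tag{3.3}$$

where $K_T<\infty$ is fixed. The standard tilts also satisfy (3.3), and this is the only property of either choice that we use. It implies that the tilts are uniformly $O(h)$, so the schemes are well defined for all large $n$.

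**Theorem 3.1.** *Assume Condition 2.1, and let $G:\mathbb R^d\to(-\infty,\infty]$ be lower semicontinuous and bounded below. Let $r^n$ be given by (3.2) for an admissible triple and Borel tilts satisfying (3.3). Then*

$$\liminf_{n\to\infty}-a(n)^2\log\mathbb E[(r^n)^2]\ge U(0,0)+V(0,0).$$

*In particular, this holds for the standard and corrected schemes in either implementation.*

## 4. Constructing affine subsolutions

The functions in this section are used only in the analysis, where they supply the term $V(0,0)$. Let $\Phi$ solve the matrix equation $\dot\Phi=-\Phi B$ with $\Phi(T)=I$. For $v\in\mathbb R$ and $\xi\in\mathbb R^d$, set

$$\Gamma(t)\doteq\int_0^t\Phi(s)\sigma(s)^2\Phi(s)^\top ds,\qquad W^{v,\xi}(t,y)\doteq v-\langle\xi,\Phi(t)y\rangle+\tfrac12\langle\xi,\Gamma(t)\xi\rangle.$$

These are the affine solutions of [5, Section 4], parametrized by their initial value $W^{v,\xi}(0,0)=v$. They are $C^1$ on $\mathbb R\times\mathbb R^d$, since $X^0$ is defined for all real times. Differentiation gives

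$$D_yW^{v,\xi}=-\Phi^\top\xi,\qquad W_t^{v,\xi}=\langle\xi,\Phi By\rangle+\tfrac12\|\sigma\Phi^\top\xi\|^2,$$

and hence $\mathcal HW^{v,\xi}=0$.

**Lemma 4.1.** *For every real $v<V(0,0)$ and every $R>0$, there is a finite set $\Xi\subset\mathbb R^d$ such that*

$$G(y)\ge\min_{\xi\in\Xi}W^{v,\xi}(T,y)\qquad\text{whenever }\|y\|\le R.$$

*Proof.* The sets $\{y:G(y)>W^{v,\xi}(T,y)\}$, $\xi\in\mathbb R^d$, are open by lower semicontinuity. By compactness of the ball, it suffices to show that each $y$ belongs to one of them.

Suppose that $y=\Gamma(T)\xi$ for some $\xi$. Trajectories in (2.3) satisfy $(\Phi\phi)'=\Phi\sigma\nu$, so the control $\nu=\sigma\Phi^\top\xi$ gives $\phi(T)=y$ with running cost $\frac12\langle\xi,\Gamma(T)\xi\rangle$. Therefore,

$$G(y)>v-\tfrac12\langle\xi,\Gamma(T)\xi\rangle=W^{v,\xi}(T,y).$$

Otherwise $y$ lies outside the range of the symmetric matrix $\Gamma(T)$, so some $\xi$ in its kernel has $\langle\xi,y\rangle>0$. Then $W^{v,s\xi}(T,y)=v-s\langle\xi,y\rangle<G(y)$ for large $s$. ∎

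## 5. Proof of Theorem 3.1

The hypotheses of the theorem are in force throughout this section. We work with the original process and omit the superscript $n$. Write $u_i$ for $u_i(X_i)$, and let $\mathbb E_i$ denote conditional expectation given $\mathcal F_i$, the σ-algebra generated by $u_0,\dots,u_{i-1}$. Put

$$w_i\doteq1+\|u_i\|,\qquad\Lambda_i\doteq-\log g_i(Y_i,u_i),\qquad L\doteq\exp\Big\{\sum_{i=0}^m\Lambda_i\Big\}.$$

Because $g_i$ is a density, $\mathbb E_ie^{-\Lambda_i}=1$. One of the two likelihood ratios in $(r^n)^2$ converts the simulated law into the original one, so

$$\mathbb E[(r^n)^2]=\mathbb E\big[L\,e^{-2G(Y(T))/\varepsilon}\big].\tag{5.1}$$

All error terms below are uniform. The notation $Z_i=O(q_i)$ means that there are nonrandom $C$ and $n_0$ such that $|Z_i|\le Cq_i$ for all $n\ge n_0$ and $i\le m$. Similarly, $o(1)$ denotes a term bounded by a nonrandom sequence that tends to zero and does not depend on $i$.

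### 5.1. One-step expansion

**Lemma 5.1.** *We have*

$$\Lambda_i=h\langle D_yU(t_i,Y_i),u_i\rangle+O(h^2w_i^2).\tag{5.2}$$

*Moreover, for any random variables $\Delta_i=O(hw_i)$,*

$$\mathbb E_ie^{\Lambda_i-\Delta_i}=1-\mathbb E_i\Delta_i+\tfrac12\mathbb E_i[(\Lambda_i-\Delta_i)^2]+\tfrac12\mathbb E_i[\Lambda_i^2]+O(h^3).\tag{5.3}$$

*The error bound in (5.3) depends on the $\Delta_i$ only through their assumed bound.*

*Proof.* Since $|e^z-1-z-z^2/2|\le|z|^3e^{|z|}$ and $h\to0$, the bound (2.1) gives

$$\mathbb E_ie^{Z_i}=1+\mathbb E_iZ_i+\tfrac12\mathbb E_i[Z_i^2]+O(h^3)\qquad\text{whenever }Z_i=O(hw_i).\tag{5.4}$$

Write $\alpha^k=\alpha_i^{k}(Y_i)$. Taking $Z_i=\langle\alpha^k,u_i\rangle$, which has conditional mean zero, shows that $H_c(X_i,\alpha^k)=O(h^2)$. By (3.3),

$$z_k\doteq\langle\alpha^k,u_i\rangle-H_c(X_i,\alpha^k)=-h\langle D_yW^k(t_i,Y_i),u_i\rangle+O(h^2w_i),$$

and in particular $z_k=O(hw_i)$.

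Now $\Lambda_i=-\psi(z)$, where $\psi(z)=\log\sum_k\rho_ke^{z_k}$ and $\rho=\rho(t_i,Y_i)$. We have $\psi(0)=0$ and $D\psi(0)=\rho$, and all first and second partial derivatives of $\psi$ are bounded by $1$ in absolute value. Hence $\Lambda_i=O(hw_i)$ and $\Lambda_i=-\sum_k\rho_kz_k+O(h^2w_i^2)$. With (3.1), this proves (5.2).

To obtain (5.3), add the two instances of (5.4) with $Z_i=\Lambda_i-\Delta_i$ and $Z_i=-\Lambda_i$, and use $\mathbb E_ie^{-\Lambda_i}=1$. ∎

### 5.2. Localization

Let $\Omega_R\doteq\{\max_{i\le m+1}\|Y_i\|\le R\}$. On this event $\|Y(T)\|\le R$, because $Y(T)$ lies on the segment from $Y_m$ to $Y_{m+1}$.

**Lemma 5.2.** *For every $c\in\mathbb R$ there is $R>0$ such that $\mathbb E[L\mathbf 1_{\Omega_R^c}]\le2d\,e^{-c/\varepsilon}$ for all large $n$.*

*Proof.* Let $M_i\doteq\varepsilon h\sum_{j<i}u_j$. By (2.2), $\|Y_i\|\le\|M_i\|+(K_b/n)\sum_{j<i}\|Y_j\|$, so the discrete Gronwall inequality gives

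$$\max_{i\le m+1}\|Y_i\|\le e^{K_b(T+1)}\max_{i\le m+1}\|M_i\|.$$

Given $s>0$, take $R=s\sqrt d\,e^{K_b(T+1)}$. On $\Omega_R^c$, at least one of the stopping times $\tau_\eta\doteq\inf\{i:\langle\eta,M_i\rangle>s\}$, $\eta\in\mathcal D$, is at most $m+1$.

Fix $\eta$ and put $\Delta_i=-h\langle\eta,u_i\rangle\mathbf 1_{\{i<\tau_\eta\}}$. Then $|\Delta_i|\le hw_i$ and $\mathbb E_i\Delta_i=0$. Lemma 5.1 gives $\mathbb E_ie^{\Lambda_i-\Delta_i}\le e^{Ch^2}$ for large $n$, with $C$ independent of $s$ and $\eta$. On $\{\tau_\eta\le m+1\}$ we have $-\sum_{i=0}^m\Delta_i=\langle\eta,M_{\tau_\eta}\rangle/\varepsilon>s/\varepsilon$. Successive conditioning therefore yields

$$e^{s/\varepsilon}\,\mathbb E[L\mathbf 1_{\{\tau_\eta\le m+1\}}]\le\mathbb E\prod_{i=0}^me^{\Lambda_i-\Delta_i}\le e^{C(m+1)h^2}\le e^{C(T+1)/\varepsilon}.$$

Choose $s\ge c+C(T+1)$ and sum over $\eta$. ∎

### 5.3. Verification

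**Lemma 5.3.** *Let $W$ be any subsolution and let $F=U+W$. For every $R>0$,*

$$\liminf_{n\to\infty}-\varepsilon\log\mathbb E\big[L\,e^{-F(T,Y(T))/\varepsilon}\mathbf 1_{\Omega_R}\big]\ge F(0,0).\tag{5.5}$$

*Proof.* For a $C^1$ function $f$, define

$$\mathcal Nf\doteq f_t+\langle D_yf,By\rangle-\tfrac12\|\sigma(D_yf-D_yU)\|^2-\tfrac12\|\sigma D_yU\|^2.\tag{5.6}$$

Then $\mathcal NF=\mathcal HU+\mathcal HW\ge0$. By cutoff and mollification, $F$ can be approximated by functions in $C_c^\infty(\mathbb R^{1+d})$, uniformly on $Q\doteq[0,T]\times\{\|y\|\le R\}$ together with its first derivatives. Given $\delta>0$, we may therefore fix $f\in C_c^\infty(\mathbb R^{1+d})$ such that

$$|f-F|\le\delta\quad\text{and}\quad\mathcal Nf\ge-\delta\qquad\text{on }Q.$$

Constants may now depend on $f$ and $R$. For $0\le i\le m$, let

$$\Delta_i\doteq\frac1\varepsilon\Big[f\big(t_{i+1}\wedge T,\,Y(t_{i+1}\wedge T)\big)-f(t_i,Y_i)\Big]\mathbf 1_{\{\|Y_i\|\le R\}}.$$

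We estimate $\mathbb E_ie^{\Lambda_i-\Delta_i}$ on the $\mathcal F_i$-measurable event $\{\|Y_i\|\le R\}$. By (2.2), the two arguments of $f$ differ there by $O(\varepsilon hw_i)$. Thus $\Delta_i=O(hw_i)$ and Lemma 5.1 applies. For the last step, $i=m$, we need only its consequence $\mathbb E_me^{\Lambda_m-\Delta_m}=1+O(h)\le2$.

For $i<m$, Taylor's formula and (2.2) give

$$\Delta_i=h\langle D_yf,u_i\rangle+h^2\big(f_t+\langle D_yf,\beta_i\rangle\big)+O(\varepsilon h^2w_i^2),$$

where all derivatives are evaluated at $(t_i,Y_i)$. Since $\|Y_i\|\le R$, both $X_i$ and $X_i^{n,0}$ equal $X^0(t_i)+o(1)$. Uniform continuity of $Db$ and $A$ on compact sets then gives

$$\beta_i=B(t_i)Y_i+o(1),\qquad\mathbb E_i[u_iu_i^\top]=A(X_i)=\sigma(t_i)^2+o(1).$$

Using also (5.2), $\mathbb E_iu_i=0$, and the bounded conditional moments of $w_i$, we obtain

$$\begin{aligned}
\mathbb E_i\Delta_i&=h^2\big(f_t+\langle D_yf,B(t_i)Y_i\rangle+o(1)\big),\\
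\mathbb E_i[(\Lambda_i-\Delta_i)^2]&=h^2\big(\|\sigma(t_i)(D_yf-D_yU)\|^2+o(1)\big),\\
\mathbb E_i[\Lambda_i^2]&=h^2\big(\|\sigma(t_i)D_yU\|^2+o(1)\big).
\end{aligned}$$

Substitution in (5.3) shows that, for large $n$,

$$\mathbb E_ie^{\Lambda_i-\Delta_i}=1-h^2\big(\mathcal Nf(t_i,Y_i)+o(1)\big)\le e^{2\delta h^2}.$$

On $\Omega_R$ the sum of the $\Delta_i$ telescopes. Since $mh^2\le T/\varepsilon$, successive conditioning gives

$$\mathbb E\big[L\,e^{-[f(T,Y(T))-f(0,0)]/\varepsilon}\mathbf 1_{\Omega_R}\big]\le\mathbb E\prod_{i=0}^m\Big(\mathbf 1_{\{\|Y_i\|\le R\}}e^{\Lambda_i-\Delta_i}\Big)\le2e^{2\delta T/\varepsilon}.$$

Replacing $f$ by $F$ costs at most a factor $e^{2\delta/\varepsilon}$. The left-hand side of (5.5) is therefore at least $F(0,0)-2\delta(T+1)$, and $\delta$ was arbitrary. ∎

*Proof of Theorem 3.1.* Fix a real $v<V(0,0)$ and a real lower bound $G_0$ for $G$. Take $R$ from Lemma 5.2 with $c=U(0,0)+v-2G_0$, and then $\Xi$ from Lemma 4.1. Since $U(T,\cdot)\le G$,

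$$2G(y)\ge\min_{\xi\in\Xi}\,(U+W^{v,\xi})(T,y)\qquad\text{for }\|y\|\le R.$$

Splitting (5.1) according to $\Omega_R$ gives

$$\mathbb E[(r^n)^2]\le\sum_{\xi\in\Xi}\mathbb E\big[L\,e^{-(U+W^{v,\xi})(T,Y(T))/\varepsilon}\mathbf 1_{\Omega_R}\big]+e^{-2G_0/\varepsilon}\,\mathbb E[L\mathbf 1_{\Omega_R^c}].$$

By Lemmas 5.3 and 5.2, every term on the right has decay rate at least $U(0,0)+v$. The number of terms does not depend on $n$, so

$$\liminf_{n\to\infty}-\varepsilon\log\mathbb E[(r^n)^2]\ge U(0,0)+v.$$

Letting $v\uparrow V(0,0)$ proves the theorem, including the case $V(0,0)=\infty$. ∎
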